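# Reduction of smooth bounded moment condition models to the normal model, with exact likelihoods for means

Claude

*Autonomous unpublished manuscript*

## Summary

Weighted and doubly robust estimators require only a moment condition, but a moment condition does not supply a likelihood for Bayesian inference. We show that a likelihood can be obtained by randomizing the estimator. The data are independent and identically distributed, and the estimating function is bounded and smooth in the parameter, with a uniformly identified root and a uniformly nonsingular variance. We construct estimates of the parameter and its sandwich variance that are independent normal and Wishart variables, up to a total variation error smaller than every power of the sample size $n$. The parameter estimate is first-order equivalent to the usual M-estimator. Normal-theory posteriors based on these estimates are therefore calibrated to all orders under every prior on the model, including hierarchical priors over polynomially many studies. For the mean of a bounded vector, a different construction has no error at all: noise of order $n^{-2/3}$ makes the law of the sample mean depend on the population only through its first two moments, for every $n$. The resulting likelihood is explicit and satisfies a Bernstein–von Mises theorem. The rate $n^{-2/3}$ is optimal, and no exact finite-dimensional reduction exists for the logistic score equation.

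**Keywords:** Bernstein–von Mises theorem; Double robustness; Evidence synthesis; M-estimation; Marginal likelihood; Unequal probability sampling.

## 1 Introduction

Suppose that a population parameter is to be estimated from units selected with unequal probabilities. The probabilities may be recorded for the sampled units, as in a public-use survey, or they may be unknown functions of observed covariates. In the first case one usually solves a weighted estimating equation, and in the second an augmented equation that is doubly robust (Robins et al., 1994). Neither equation requires a full model for the data. A Bayesian who wishes to add prior information, or to combine several studies, needs a likelihood, and this appears to require the modelling that the estimating equation was meant to avoid.

Yiu et al. (2020) addressed the difficulty with the exponentially tilted empirical likelihood (Schennach, 2005; Chib et al., 2018). They proved that its posterior is asymptotically normal and centred at the chosen estimator. They also observed that the procedure is not fully Bayesian, and that Schennach's interpretation of it does not cover their design setting. For a further justification they pointed to the criterion of Monahan & Boos (1992), which asks that credible sets have their nominal probability under the joint law of parameter and data, whatever the prior; see also Lazar (2003). The density of a statistic meets this criterion exactly.

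Other proposals face a similar trade-off. Wang et al. (2018) use the limiting normal density of a weighted estimator as a likelihood, which is again a first-order approximation. Bornn et al. (2019) give a coherent analysis that places a prior on the whole distribution. For informative sampling, Morikawa et al. (2026) offer a coherent likelihood that relies on a parametric weight model, and a robust bootstrap posterior that does not come from a likelihood. Fairall & Glinnan (2026) develop hierarchical quasi-posteriors, with theory for a fixed number of studies.

One can also condition on only part of the data (Doksum & Lo, 1990; Lewis et al., 2021). Ritmeester (2026) avoids a nuisance prior by conditioning only on the reported inference. The obstacle to conditioning on an efficient estimator is that its law still involves an infinite-dimensional nuisance parameter. The law of a sample mean, for example, depends on every cumulant of the population.

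In this paper we show that this dependence can be removed at no first-order cost. For independent and identically distributed data, and smooth, bounded, uniformly regular estimating equations, Theorem 1 reduces the problem to the classical normal model with unknown mean and variance. The total variation error is smaller than every power of $n$, uniformly over a nonparametric model that includes discrete laws. For bounded means, Theorem 2 gives a statistic whose law depends exactly on two moments at every sample size, and Theorem 3 shows that its posterior recovers the usual asymptotic variance. Section 3 shows that the noise in the exact construction has the smallest possible order, and that the error in Theorem 1 cannot in general be made zero.

Coverage errors of arbitrarily high order are known for confidence intervals under Cramér-type conditions, through inverted Edgeworth expansions or the iterated bootstrap (Hall, 1983; Hall & Martin, 1988). Those methods calibrate a pivot that contains the unknown parameter. They do not give the law of an observable statistic, which is what must be multiplied by a prior.

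Several of our tools are borrowed. Smoothing by a density with compactly supported characteristic function is classical (Esseen, 1945). Bias reduction by Taylor expansion over independent subsamples is used by Koltchinskii & Li (2023). Lou et al. (2024) pass between parametric experiments by approximating a signed kernel with a Markov kernel.

## 2 Proposal

### 2.1 Reduction to the normal model

Let $D_1,\dots,D_n$ be independent copies of $D\sim P$. The parameter $\theta=\theta(P)\in\Theta\subset\mathbb R^d$ solves $E_P\{g(D,\theta)\}=0$, where $g$ takes values in $\mathbb R^d$. The M-estimator $\hat\theta_n$ solves the corresponding sample equation. Write

$$G=E_P\{\partial_\theta g(D,\theta)\},\qquad \Omega=E_P\{g(D,\theta)g(D,\theta)^{\rm T}\},\qquad \Sigma=G^{-1}\Omega G^{-\rm T}.$$

A randomized statistic is a function of the data and of independent random numbers.

**Assumption 1**

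(i) The set $\Theta$ is compact and convex. The function $g(D,t)$ is infinitely differentiable in $t$ on a neighbourhood of $\Theta$, and $g$ and each of its derivatives are bounded uniformly in $(D,t)$.

(ii) For a fixed $c>0$, the model $\mathcal P$ consists of all laws $P$ that have a root $\theta(P)$ in the interior of $\Theta$, satisfy $\|E_P\{g(D,t)\}\|\geqslant c\|t-\theta(P)\|$ for all $t\in\Theta$, and have all eigenvalues of $\Omega$ at least $c$.

Nothing is assumed about the smoothness of $P$, or of $g$ as a function of $D$. For large $n$, put

$$n_*=n-2n^{11/12},\qquad \nu=\lfloor n^{1/10}\rfloor .$$

Let $\mathcal N_n(\theta,\Sigma)$ be the law of an independent pair $(\theta^*,\Sigma^*)$ with

$$\theta^*\sim N(\theta,\Sigma/n_*),\qquad \nu\Sigma^*\sim{\rm Wishart}_\nu(\Sigma).\tag{1}$$

**Theorem 1.** *Under Assumption 1 there are randomized statistics $(\theta_n^*,\Sigma_n^*)$ such that*

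$$\varepsilon_n=\sup_{P\in\mathcal P}\ \sup_B\big|{\rm pr}_P\{(\theta_n^*,\Sigma_n^*)\in B\}-\mathcal N_n\{\theta(P),\Sigma(P)\}(B)\big|$$

*is $O(n^{-k})$ for every $k$, where $B$ ranges over the Borel sets. Moreover, $n^{1/2}(\theta_n^*-\hat\theta_n)\to0$ in probability under every $P\in\mathcal P$.*

All proofs are in the Appendix. Most of the sample is used to form a one-step estimator. The rest is used to simulate a small noise variable whose cumulants cancel the bias and the higher cumulants of that estimator. Plugging in estimated cumulants would leave an error of polynomial order. We instead estimate the density of the required noise almost without bias, and sample from the estimate.

Model (1) can now serve as the likelihood, with a prior on $(\theta,\Sigma)$ alone.

**Corollary 1.** *Suppose that Assumption 1 holds.*

(i) *Let $(P_1,\dots,P_K)$ have any prior on $\mathcal P^K$, and draw conditionally independent samples of sizes $n_1,\dots,n_K$. Form a posterior from the product of the likelihoods (1) and the induced prior on the $K$ pairs $(\theta,\Sigma)$. Under the joint law of parameters and data, any set of posterior probability $1-\alpha$ has coverage within $\sum_j\varepsilon_{n_j}$ of $1-\alpha$.*

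(ii) *The Student interval on $\nu$ degrees of freedom for a component of $\theta$ has frequentist coverage error at most $\varepsilon_n$ at every $P\in\mathcal P$.*

(iii) *For a single study with true law $P\in\mathcal P$, let the prior on $(\theta,\Sigma)$ have a bounded density that is continuous and positive at the true value. Then the total variation distance between the posterior of $\theta$ and $N\{\hat\theta_n,\Sigma(P)/n\}$ tends to zero in probability.*

Part (i) is the Monahan–Boos criterion for $(\theta,\Sigma)$, to all orders and uniformly over priors. The prior may be as informative as the data. The number of studies may grow as any fixed power of the smallest study size.

### 2.2 An exact likelihood for means

Now let $X_1,\dots,X_n$ be independent copies of a vector $X\in\mathbb R^d$ with a known bound, rescaled so that $\|X\|\leqslant1$. Put

$$\tau=(\mu,M)=\{E(X),E(XX^{\rm T})\},$$

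and let $\mathcal T$ be the set of possible values of $\tau$. Pairs consisting of a vector and a symmetric matrix form a Euclidean space of dimension $N=d(d+3)/2$, with the trace inner product on matrices. We identify this space with $\mathbb R^N$.

Let $\ell=(N+2)^2$. Let $q$ be the convolution of the density proportional to $(1+\|z\|)^{-\ell}$ on $\mathbb R^N$ with a symmetric Schwartz density whose characteristic function vanishes outside the unit ball. The characteristic function $\varphi$ of $q$ then also vanishes there.

For $a\geqslant1$, $u=(\xi,\omega)\in\mathbb R^N$ and $(x,A)\in\mathbb R^N$, define

$$\rho(x,A;u)=1+\frac{i\xi^{\rm T}x}{a}+\frac{i\,{\rm tr}(\omega A)-\xi^{\rm T}A\xi/2}{a^2}.$$

Put $S=(a^{-1}\sum_jX_j,\ a^{-2}\sum_jX_jX_j^{\rm T})$ and

$$Q(t)=(2\pi)^{-N}\int e^{-iu\cdot t}\varphi(u)\prod_{j=1}^n\rho(X_j,X_jX_j^{\rm T};u)\,{\rm d}u.\tag{2}$$

**Theorem 2.** *There is a constant $C_0\geqslant 1$, depending only on $d$ and $q$, such that the following holds with $a=C_0n^{1/3}$. For every $n$ and every sample in the unit ball, $Q$ is a probability density and*

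$$\tfrac12q(t-S)\leqslant Q(t)\leqslant\tfrac32q(t-S).\tag{3}$$

*If $T=(T_1,T_2)$ is drawn from $Q$, then under every law of $X$ on the unit ball its density is exactly*

$$p_\tau(t)=(2\pi)^{-N}\int e^{-iu\cdot t}\varphi(u)\,\rho(\mu,M;u)^n\,{\rm d}u.\tag{4}$$

*The estimator $\mu_n^*=aT_1/n$ satisfies $E\|\mu_n^*-\bar X\|^3\leqslant Cn^{-2}$, where $C$ depends only on $d$ and $q$.*

Thus $L_n(\tau)=p_\tau(T)$ is the likelihood of an observed statistic. It is a polynomial in $\tau$ and is strictly positive on $\mathcal T$, so there is no convex hull constraint. Ties in the data need no special treatment.

Take any prior on the law of $X$, and let $\Pi$ be the prior it induces on $\tau$. The conditional law of $\tau$ given $T$ is exactly

$$\Pi({\rm d}\tau\mid T)\propto L_n(\tau)\,\Pi({\rm d}\tau).\tag{5}$$

No other feature of the prior has to be specified. The analogue of Corollary 1(i) holds with zero error, for any number of studies of any sizes.

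The next assumption allows the prior to respect linear identities among the moments.

**Assumption 2.** The true value $\tau_0=(\mu_0,M_0)$ has nonsingular $\Sigma_0=M_0-\mu_0\mu_0^{\rm T}$. The prior $\Pi$ is concentrated on $\mathcal T\cap\mathcal A$ for an affine subspace $\mathcal A$ containing $\tau_0$. Its Lebesgue density on $\mathcal A$ is bounded, and is continuous and positive at $\tau_0$.

Write the means that occur in $\mathcal A$ as $\mu=\mu_\circ+\Gamma\beta$, where $\Gamma$ has full column rank, and put

$$V_0=(\Gamma^{\rm T}\Sigma_0^{-1}\Gamma)^{-1},\qquad \hat\beta_n=V_0\Gamma^{\rm T}\Sigma_0^{-1}(\bar X-\mu_\circ).$$

**Theorem 3.** *Under Assumption 2, the total variation distance between the posterior of $\beta$ in (5) and $N(\hat\beta_n,V_0/n)$ tends to zero in probability. If $\mathcal A$ leaves the mean unrestricted, the approximation for $\mu$ is $N(\bar X,\Sigma_0/n)$.*

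By the delta method, when the mean is unrestricted the posterior of a smooth function $F(\mu)$ is asymptotically centred at $F(\bar X)$ and has the variance of that estimator.

### 2.3 Design setting

As in Yiu et al. (2020), we observe copies of $D=(RZ,R,R\pi)$. Here $R$ is the selection indicator and ${\rm pr}(R=1\mid Z,\pi)=\pi\geqslant\delta$ for a known $\delta>0$. If the target solves $E\{u(Z,\theta)\}=0$, take $g(D,\theta)=Ru(Z,\theta)/\pi$. Assumption 1(i) holds for $g$ whenever it holds for $u$, and Theorem 1 applies on the corresponding model $\mathcal P$.

If the target is a smooth function of $E\{f(Z)\}$ for a bounded vector $f$, Theorem 2 applies to a multiple of $X=Rf(Z)/\pi$. It gives an exact likelihood without any model for the dependence between $Z$ and $\pi$.

*Example 1 (Outcome mean).* Take $f(Z)=(Y,1)$ and $\theta=\mu_1/\mu_2$, and suppose that Assumption 2 holds. If the prior leaves $\mu$ unrestricted, as when the weights are known only up to scale, the posterior is asymptotically centred at the Hájek estimator. If the prior imposes $E(R/\pi)=1$, it is centred at the regression estimator with control variate $R/\pi$, whose asymptotic variance is no larger.

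*Example 2 (Linear regression).* For bounded $Z=(Y,x)$, let $f$ list the distinct entries of $xx^{\rm T}$ and $xY$. With the mean unrestricted, the centre is the weighted least squares estimator.

### 2.4 Observational setting

Now $D=(RY,R,W)$, with $Y$ and $R$ conditionally independent given $W$. The propensity score is unknown and bounded away from zero, and the target is $E(Y)$.

Let $g$ stack the equations for a logistic propensity model, a linear outcome model and the augmented inverse probability weighted estimator, as in Yiu et al. (2020, §2.4). If $Y$ and $W$ are bounded, Assumption 1(i) holds on any compact convex $\Theta$. The last component of $\theta(P)$ equals $E(Y)$ when either working model is correct. On $\mathcal P$, Corollary 1 therefore gives doubly robust inference that is calibrated to all orders.

One doubly robust estimator admits an exact likelihood. For bounded $Y$ and a bounded vector of regressors $x=x(W)$, let

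$$\gamma=E(x)^{\rm T}\{E(Rxx^{\rm T})\}^{-1}E(RxY).$$

Then $\gamma=E(Y)$ if either the outcome regression or the reciprocal of the propensity score is linear in $x$ (Robins et al., 2007). Take $X$ to be a rescaled, maximal affinely independent set of entries of $(x,Rxx^{\rm T},RxY)$. Then (5) gives an exact posterior for $\gamma$. Under Assumption 2 it is asymptotically normal with correct frequentist coverage, whichever of the two models holds.

### 2.5 Implementation

To draw $T$, propose $t$ from $q(\cdot-S)$ and accept it with probability $2Q(t)/\{3q(t-S)\}$. This is valid by (3), and the acceptance rate is $2/3$. Both (2) and (4) are integrals over the unit ball, which is two-dimensional for a scalar mean. The statistics in Theorem 1 are constructed in §A.1. Once they have been drawn, standard methods for normal models apply.

## 3 Limits of exactness

The variance cannot be dropped from the parameter. If the law of an estimator equivalent to $\bar X$ depended only on the mean, all populations with that mean would have the same variance. Some restriction on the tails is also necessary (Bahadur & Savage, 1956).

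The next result shows that the amount of noise in Theorem 2 cannot be reduced in order.

**Theorem 4.** *Let $T$ be a real randomized statistic based on $n$ observations from $P$. Suppose that, as $P$ ranges over the laws on $[-1,1]$, the law of $T$ depends only on the first two moments of $P$. Then $\sup_PE_P|T-\bar X|^3\geqslant c_0n^{-2}$ for an absolute constant $c_0>0$.*

One might hope to make Theorem 1 exact by adding finitely many nuisance parameters and changing the form of the likelihood. This fails even for a logistic propensity model with one coefficient.

**Theorem 5.** *Let $D=(R,W)\in\{0,1\}\times[1,2]$ and $g(D,\theta)=W\{R-{\rm expit}(\theta W)\}$, and define $\mathcal P$ with $\Theta=[-1,1]$ and $c=1/10$. Let $\tau:\mathcal P\to\mathbb R^k$ be continuous in total variation, with $k$ finite. No sequence of randomized estimators whose laws depend on $P$ only through $\tau(P)$ is consistent for $\theta(P)$ throughout $\mathcal P$.*

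In particular, no exact marginal likelihood in such a parameter can give a consistent posterior for $\theta$.

## 4 Discussion

Under the conditions above, a Bayesian needs no structural model beyond the moment condition. A prior for the parameter and its variance suffices to all orders, and for functions of bounded means a prior for two moments suffices exactly.

The posterior conditions on a randomized statistic, so two analysts can obtain different answers from the same data. Their estimates differ by $o_p(n^{-1/2})$. We have not optimized the constants, or the exponents in $n_*$ and $\nu$, and the loss of precision may be large in small samples. The validity statement in Theorem 2 holds at every sample size, whereas Theorem 1 and the statements about precision are asymptotic.

Since (3) holds sample by sample, the exact construction extends to independent strata, with $\rho^n$ in (4) replaced by a product over strata. Designs with general dependence between selections, unbounded weights and nonsmooth estimating functions remain open.

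## Appendix

### A.1 Proof of Theorem 1

Fix an integer $J\geqslant3$. We first obtain a total variation error of $O(n^{d+2-J/8})$. Constants may depend on $J$ and on the quantities in Assumption 1, but not on $P$ or $n$. Put

$$m=\lceil n^{4/5}\rceil,\quad \eta=n^{-1/3},\quad n_1=\lceil n-n^{11/12}\rceil,\quad h^2=n_*^{-1}-n_1^{-1},$$

so that $h\asymp n^{-13/24}$. Reserve $n_1$ observations as the main sample, and divide the rest into batches of size $m$. The number of batches is of order $n^{7/60}$, which eventually exceeds any fixed multiple of $\nu$. Assumption 1 gives $\|G^{-1}\|\leqslant1/c$, and bounds the eigenvalues of $\Sigma$ away from zero and infinity.

*Step 1: a pilot estimate.* Using the first batch, let $\tilde\theta$ minimize the norm of the empirical mean of $g$ over an $\eta$-net of $\Theta$ of size $O(\eta^{-d})$. Let $\tilde G$ and $\tilde\Omega$ be the empirical means of $\partial_\theta g$ and $gg^{\rm T}$ at $\tilde\theta$, and put $\tilde\Sigma=\tilde G^{-1}\tilde\Omega\tilde G^{-\rm T}$.

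Apply Hoeffding's inequality on the net and use Lipschitz continuity. Outside an event of probability $O\{n^d\exp(-c'n^{2/15})\}$, with $c'>0$, the empirical means of $g$, $\partial_\theta g$ and $gg^{\rm T}$ are within $O(\eta)$ of their expectations throughout $\Theta$. By Assumption 1(ii), the differences $\tilde\theta-\theta$, $\tilde G-G$, $\tilde\Omega-\Omega$ and $\tilde\Sigma-\Sigma$ are then all $O(\eta)$.

We condition on such a first batch in Steps 2–5. If a formula below is undefined, the procedure returns a fixed value.

*Step 2: nearly unbiased estimates.* Call a quantity *basic* if it has the form $E_P\{f(D)\}$, where $f$ is known given the pilot and is bounded by a constant. Call it *small* if it is also $O(\eta)$.

Say that a quantity has *order* $j$ if, up to an error $O(\eta^J)$, it is a known polynomial in a bounded number of basic quantities, with bounded degree and coefficients, in which every monomial has at least $j$ small factors. The definition applies entrywise to arrays. Sums preserve order, and orders add under multiplication.

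To estimate such a quantity, replace the factors of each monomial by means over distinct batches. Independence makes this unbiased for the polynomial. The batch mean for a small factor has $L^p$ norm $O(\eta+m^{-1/2})=O(\eta)$ for every finite $p$. A quantity of order $j$ therefore has an estimator, using a bounded number of batches, with bias $O(\eta^J)$ and with every $L^p$ norm $O(\eta^j)$.

Define

$$\psi(D)=-\tilde G^{-1}g(D,\tilde\theta),\quad \mu=E_P(\psi),\quad V={\rm var}_P(\psi),\quad \Delta=\theta-\tilde\theta,\quad r=\Delta-\mu.$$

Expanding the moment condition about $\tilde\theta$ gives

$$\Delta=\mu+\sum_{j=1}^JB_j[\Delta^{\otimes j}]+O(\eta^{J+1}),$$

where

$$B_1=I-\tilde G^{-1}E_P\{\partial_\theta g(D,\tilde\theta)\},\qquad B_j=-\tilde G^{-1}E_P\{\partial_\theta^jg(D,\tilde\theta)\}/j!\quad(j\geqslant2).$$

All the $B_j$ are basic, and $\mu$ and $B_1$ are small. Set $\Delta_1=\mu$ and $\Delta_{l+1}=\mu+\sum_jB_j[\Delta_l^{\otimes j}]$. By induction, $\Delta_l-\Delta=O(\eta^{l+1})$ for $l\leqslant J$, and every monomial of $\Delta_l-\mu$ has at least two small factors. Hence $\Delta$ has order 1 and $r$ has order 2.

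Taylor expansion in $\Delta$ now shows that $G-\tilde G$ and $\Omega-\tilde\Omega$ have order 1. Expanding the smooth map $(G,\Omega)\mapsto G^{-1}\Omega G^{-\rm T}$ about the pilot values shows the same for $\Sigma-\tilde\Sigma$. The difference $V-\tilde\Sigma=E_P(\psi\psi^{\rm T}-\tilde\Sigma)-\mu\mu^{\rm T}$ also has order 1. The cumulants of $\psi$ have order 0.

*Step 3: simulating the noise.* Let $\kappa_j(s)$ be the $j$th cumulant of $s^{\rm T}\psi(D)$, and define

$$\Lambda(s)=\frac{is^{\rm T}r}{h}-\frac12s^{\rm T}\Big(\frac{\Sigma-V}{n_1h^2}+\Sigma-\tilde\Sigma\Big)s-\sum_{j=3}^J\frac{i^j\kappa_j(s)}{j!\,n_1^{j-1}h^j}.$$

This is a polynomial in $is$ with real coefficients and no constant term. We have

$$\eta^2/h\asymp n^{-1/8},\qquad \eta/(n_1h^2)\asymp n^{-1/4},\qquad n_1^{1-j}h^{-j}=O(n^{-3/8})\quad(j\geqslant3).$$

Step 2 therefore supplies independent and identically distributed estimates $\hat\Lambda_1,\dots,\hat\Lambda_J$ of the same form, whose coefficients are $O(n^{-1/8})$ in every $L^p$. The coefficients of $\Lambda_0=E(\hat\Lambda_1)$ differ from those of $\Lambda$ by $O(\eta^J/h)$.

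Let $\phi$ be the density of $N(0,\tilde\Sigma)$. The function

$$\exp(-s^{\rm T}\tilde\Sigma s/2)\Big\{1+\sum_{l=1}^J\hat\Lambda_1(s)\cdots\hat\Lambda_l(s)/l!\Big\}$$

is the Fourier transform of $\phi(1+H)$ for a real polynomial $H$ of bounded degree. The coefficients of $H$ are $O(n^{-1/8})$ in every $L^p$, and $\int\phi H=0$.

Draw $U$ from the density proportional to $\phi(1+H)_+$. The $L^1$ distance between this density and $\phi(1+H)$ is twice the mass of the negative part. Since $(1+H)_-\leqslant|H|^J$, the expected distance is $O(n^{-J/8})$. Averaging over the batches, the density of $U$ is within $O(n^{-J/8})$ in $L^1$ of the signed density $f_0$ with Fourier transform

$$\exp(-s^{\rm T}\tilde\Sigma s/2)\sum_{l=0}^J\Lambda_0(s)^l/l!.\tag{6}$$

*Step 4: normality.* Let $\bar\psi$ be the mean of $\psi$ over the main sample, and set

$$\theta_n^*=\tilde\theta+\bar\psi+hU.$$

Then $(\theta_n^*-\theta)/h$ is the sum of the independent variables $(\bar\psi-\mu-r)/h$ and $U$. Let $\chi$ be the characteristic function of the first, and let $f_1$ be the convolution of its law with $f_0$. Let $f_2$ be the density of $N\{0,\Sigma/(n_*h^2)\}$.

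Since $\psi$ is bounded, its cumulant expansion gives, for $\|s\|\leqslant\log n$,

$$\chi(s)\exp\{-s^{\rm T}\tilde\Sigma s/2+\Lambda(s)\}=\exp\Big[-\frac{s^{\rm T}\Sigma s}{2n_*h^2}+O\Big\{n\Big(\frac{\log n}{nh}\Big)^{J+1}\Big\}\Big].$$

Here we used $(n_*h^2)^{-1}=(n_1h^2)^{-1}+1$. The remainder in the exponent is $O(n^{-J/8})$. On the same set,

$$\Lambda_0-\Lambda=O\{\eta^Jh^{-1}(\log n)^J\},\qquad \Lambda_0=O\{n^{-1/8}(\log n)^J\}.$$

The sum in (6) is therefore $\exp\{\Lambda(s)\}+O(n^{-J/8})$.

It follows that the Fourier transforms of $f_1$ and $f_2$ differ by $O(n^{-J/8})$ on $\|s\|\leqslant\log n$. Outside this set, their Gaussian factors make both absolute integrals smaller than every power of $n$. Fourier inversion gives $\|f_1-f_2\|_\infty=O(n^{1-J/8})$.

The variable $(\bar\psi-\mu-r)/h$ is bounded by $O(1/h)=o(n)$, so $|f_1|$ has exponentially small mass outside the ball of radius $n$. The same is true of $f_2$. Hence $\|f_1-f_2\|_1=O(n^{d+1-J/8})$, and the law of $\theta_n^*$ is within this order of $N(\theta,\Sigma/n_*)$.

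*Step 5: the variance estimate.* Repeat Step 3 on fresh batches with $\Lambda(s)=-s^{\rm T}(\Sigma-\tilde\Sigma)s/2$. The argument of Step 4, with $\chi=1$, shows that the law of the resulting vector is within $O(n^{d+1-J/8})$ of $N(0,\Sigma)$. Generate $\nu$ such vectors $U_1,\dots,U_\nu$ from disjoint batches, and put $\Sigma_n^*=\nu^{-1}\sum_lU_lU_l^{\rm T}$.

Given the pilot, these vectors and $\theta_n^*$ are independent. The conditional law of $(\theta_n^*,\Sigma_n^*)$ is therefore within $O(n^{d+2-J/8})$ of $\mathcal N_n(\theta,\Sigma)$. That law does not involve the pilot, so the same bound holds unconditionally.

*Step 6: all orders.* For each $J$ there is a threshold beyond which, uniformly over $\mathcal P$, the error is at most $n^{d+3-J/8}$ and

$${\rm pr}(\|\theta_n^*-\tilde\theta-\bar\psi\|>h\log n)\leqslant1/J.$$

The second bound holds because the law of $U$ is within $o(1)$ of $N(0,\tilde\Sigma)$. Choose the thresholds strictly increasing, and at sample size $n$ use the largest $J$ whose threshold has been passed. Then $\varepsilon_n=O(n^{-k})$ for every $k$.

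The quantities $\tilde\theta$, $\bar\psi$ and $r$ do not depend on $J$. Both $h\log n$ and $r=O(\eta^2)$ are $o(n^{-1/2})$, and $\psi(D)=-G^{-1}g(D,\theta)+O(\eta)$ uniformly in $D$. Since $n_1/n\to1$,

$$n^{1/2}(\theta_n^*-\theta)=-n^{-1/2}\sum_{i=1}^nG^{-1}g(D_i,\theta)+o_p(1).$$

The M-estimator has the same expansion (van der Vaart, 1998, Ch. 5). ∎

### A.2 Proof of Corollary 1

Total variation distance is subadditive over independent samples and does not increase under mixing. The true joint law of the parameters and statistics is therefore within $\sum_j\varepsilon_{n_j}$ of their joint law under (1), where the coverage is exactly $1-\alpha$. This proves (i). Part (ii) holds because the Student interval is exact under (1).

For (iii), first normalize the likelihood with respect to Lebesgue measure. For large $n$ this makes $\Sigma$ inverse Wishart and $\theta\mid\Sigma\sim N(\theta_n^*,\Sigma/n_*)$. Since $\nu\to\infty$, this law concentrates at the true value in probability. By Theorem 1 and $n_*/n\to1$, its $\theta$-marginal has the stated approximation. Multiplying by a bounded density that is continuous and positive at the true value, and renormalizing, changes the law by $o_p(1)$ in total variation. ∎

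### A.3 Proof of Theorem 2

The inequality $1+\|z\|\leqslant(1+\|z-y\|)(1+\|y\|)$ shows that $q(z)\asymp(1+\|z\|)^{-\ell}$, and hence that

$$q(z-y)\leqslant Cq(z)(1+\|y\|)^\ell.\tag{7}$$

As a function of $1/a$, the factor $\rho(x,xx^{\rm T};u)$ is the second-order Taylor polynomial of $\exp(i\xi^{\rm T}x/a+ix^{\rm T}\omega x/a^2)$. The ratio of the two is therefore $1+O(a^{-3})$, uniformly over $a\geqslant1$, $\|x\|\leqslant1$ and complex $u$ with $\|u\|\leqslant3$. On that set, the entire function

$$\Psi(u)=e^{-iu\cdot S}\prod_j\rho(X_j,X_jX_j^{\rm T};u)$$

satisfies $|\Psi-1|\leqslant\epsilon$, where $\epsilon=\exp(Cn/a^3)-1$. By Cauchy's estimates, all derivatives of $\Psi-1$ of order at most $\ell+N+1$ are $O(\epsilon)$ on the real ball of radius 2.

Fix a smooth function $\zeta$ that equals 1 on the unit ball and is supported in the ball of radius 2. Let $e$ be the inverse Fourier transform of $\zeta(\Psi-1)$. Integration by parts gives

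$$\int(1+\|y\|)^\ell|e(y)|\,{\rm d}y\leqslant C\epsilon.$$

Since $\varphi\Psi=\varphi+\varphi\zeta(\Psi-1)$, we have $Q(S+z)=q(z)+(q*e)(z)$. By (7), $|q*e|\leqslant C\epsilon q$. A sufficiently large $C_0$ makes $C\epsilon\leqslant1/2$.

The function $Q$ is real, because replacing $u$ by $-u$ conjugates the integrand in (2). This proves (3). Also $\int Q=\varphi(0)\Psi(0)=1$.

The function $\rho(x,A;u)$ is affine in $(x,A)$. By independence, the expectation of the product in (2) is $\rho(\mu,M;u)^n$, and Fubini's theorem gives (4). Finally, $\mu_n^*-\bar X=(a/n)(T_1-S_1)$, and (3) bounds the third absolute moment of $T-S$. ∎

### A.4 Proof of Theorem 3

Put $\lambda=n^{1/2}/a\asymp n^{1/6}$ and $M_n^*=a^2T_2/n$, and take $n$ large enough that $\lambda\geqslant1$. Let $f_{n,\tau}$ be the density, under $\tau$, of

$$x_n(\tau)=\{n^{1/2}(\mu_n^*-\mu),\ \lambda^2(M_n^*-M)\}.$$

The likelihood is proportional to $f_{n,\tau}\{x_n(\tau)\}$.

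*Step 1: a local limit.* The characteristic function of $f_{n,\tau}$ at $(s,\omega)$ is

$$\varphi(s/\lambda,\omega)\,e^{-inw}(1+iw-v)^n,\qquad w=\frac{s^{\rm T}\mu}{n^{1/2}}+\frac{{\rm tr}(\omega M)}{a^2},\qquad v=\frac{s^{\rm T}Ms}{2n}.$$

It vanishes unless $\|s\|\leqslant\lambda$ and $\|\omega\|\leqslant1$. On that set $nw^2=(s^{\rm T}\mu)^2+O(1)$ and $nv^2=O(1)$, so

$$|1+iw-v|^n\leqslant\exp\{n(w^2+v^2-2v)/2\}\leqslant C\exp\{-s^{\rm T}(M-\mu\mu^{\rm T})s/2\}.\tag{8}$$

As $n\to\infty$ and $\tau\to\tau_0$, the characteristic function tends pointwise to $\varphi(0,\omega)\exp(-s^{\rm T}\Sigma_0s/2)$. By (8) and Fourier inversion,

$$f_{n,\tau}(z,y)\to\phi_0(z)\,q_2(y)\quad\text{uniformly in }(z,y).\tag{9}$$

Here $\phi_0$ is the density of $N(0,\Sigma_0)$, and $q_2>0$ is the marginal density of the matrix component under $q$.

*Step 2: an integrable bound.* We claim that

$$f_{n,\tau}(x)\leqslant C(1+\|x\|)^{-N-1}\tag{10}$$

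for all $\tau\in\mathcal T$ in a small neighbourhood $\mathcal U$ of $\tau_0$. By (8), $f_{n,\tau}$ and its gradient are uniformly bounded for such $\tau$.

The vector $x_n(\tau)$ is the sum of two terms. The first is $\{n^{1/2}(\bar X-\mu),\ \lambda^2(n^{-1}\sum_jX_jX_j^{\rm T}-M)\}$, whose moments of each order are uniformly bounded. The second is $\{(T_1-S_1)/\lambda,\ T_2-S_2\}$, whose moment of order $(N+1)^2$ is bounded by (3).

By the gradient bound, $f_{n,\tau}\geqslant f_{n,\tau}(x)/2$ on a ball about $x$ whose radius is proportional to $f_{n,\tau}(x)$ and at most $1/2$. Integrating over this ball gives $f_{n,\tau}(x)^{N+1}(1+\|x\|)^{(N+1)^2}\leqslant C$, which is (10).

For arbitrary $\tau\in\mathcal T$, the same decomposition and (3) give

$$f_{n,\tau}(x)\leqslant C\lambda^d(1+\|x\|)^{-\ell}.$$

If $x_n(\tau_0)$ stays in a bounded set and $\tau\notin\mathcal U$, then $\|x_n(\tau)\|\geqslant c'\lambda^2$ for large $n$. Since $\ell-d/2\geqslant N+1$, the bound (10) also holds at $x=x_n(\tau)$ for these $\tau$.

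*Step 3: the posterior.* Parameterize $\mathcal A$ by

$$\mu=\mu_0+n^{-1/2}\Gamma b,\qquad M=M_0+n^{-1/2}A_1b+\lambda^{-2}A_2e,$$

where $A_1$ and $A_2$ are fixed linear maps and $A_2$ is injective. The coordinate $e$ may be absent. Write $x_n(\tau_0)=(z_n,y_n)$, which is tight. Then

$$x_n(\tau)=(z_n-\Gamma b,\ y_n-A_2e-\lambda^2n^{-1/2}A_1b),$$

and $\lambda^2n^{-1/2}\to0$.

Consider any sequence along which $(z_n,y_n)\to(z,y)$. Step 2 and the boundedness of the prior density dominate the unnormalized posterior of $(b,e)$ by a multiple of $(1+\|b\|+\|e\|)^{-N-1}$. This is integrable, because $\dim\mathcal A\leqslant N$. By (9), the unnormalized posterior converges in $L^1$ to a positive multiple of

$$\phi_0(z-\Gamma b)\,q_2(y-A_2e).$$

By tightness, the posterior of $b$ is within $o_p(1)$ of $N(V_0\Gamma^{\rm T}\Sigma_0^{-1}z_n,V_0)$ in total variation. Since $z_n=n^{1/2}(\bar X-\mu_0)+O_p(1/\lambda)$, the result follows. ∎

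### A.5 Proof of Theorem 4

Put $U=T-\bar X$ and $\epsilon^3=\sup_PE_P|U|^3$, which we may assume finite. Restrict $P$ to the exponential family on four fixed points with sufficient statistic $(x,x^2,x^3)$ and natural parameter $\alpha\in\mathbb R^3$. Its moments $(m_1,m_2,m_3)$ are smooth coordinates on an open set. Write $\mu$, $\sigma^2$ and $\kappa_3$ for its first three cumulants.

Choose a smooth function $\chi$ with integral 1 and compact support in that open set. Define a smooth, compactly supported $\zeta$ by

$$\zeta(\alpha)\,{\rm d}\alpha=-(\partial\chi/\partial m_3)\,{\rm d}m_1{\rm d}m_2{\rm d}m_3.$$

Functions of $(m_1,m_2)$ alone integrate to zero against $\zeta$, while $\int\zeta\kappa_3\,{\rm d}\alpha=1$.

Let $\partial$ denote differentiation with respect to $\alpha_1$. For any integrable randomized statistic $Y$,

$$\partial E(Y)=nE\{(\bar X-\mu)Y\},\qquad \partial^2E(Y)=n^2E[\{(\bar X-\mu)^2-\sigma^2/n\}Y].$$

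Expanding the cube of $T-\mu=(\bar X-\mu)+U$ therefore gives

$$E(T-\mu)^3-\frac{3\sigma^2}{n}E(T-\mu)=\frac{\kappa_3}{n^2}+\frac{3}{n^2}\partial^2E(U)+\frac3n\partial E(U^2)+E(U^3).$$

The left side depends only on $(m_1,m_2)$. Integrate against $\zeta$ and move the derivatives onto $\zeta$. This yields

$$n^{-2}\leqslant C(\epsilon n^{-2}+\epsilon^2n^{-1}+\epsilon^3),$$

which is impossible if $\epsilon n^{2/3}$ is below a sufficiently small absolute constant. ∎

### A.6 Proof of Theorem 5

Suppose that such estimators $T_n$ exist. Choose $l>2k$ and points $w_1,\dots,w_l\in[1,2]$ that are linearly independent over the rationals. Identify laws on $\{0,1\}\times\{w_1,\dots,w_l\}$ with probability vectors $p\in\mathbb R^{2l}$. A small ball $\mathcal U$ about the uniform law, open in the simplex, lies in $\mathcal P$.

Each function $p\mapsto{\rm pr}_p(T_n\in B)$ is a polynomial. Apply the Hilbert basis theorem to the differences of these polynomials at $p$ and $p'$. It gives a finite list $F$ of them such that $F(p)=F(p')$ implies that every $T_n$ has the same law under $p$ and $p'$. By consistency, $F(p)=F(p')$ implies $\theta(p)=\theta(p')$ on $\mathcal U$.

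Replace $\mathcal U$ by a smaller ball, not necessarily with the same centre, on which the derivative of $F$ has constant rank $r$. Then $F$ is injective on some $r$-dimensional disc. Since $F$ is a function of $\tau$, the continuous map $\tau$ is injective on that disc too. Invariance of domain gives $r\leqslant k$.

For $y\in F(\mathcal U)$, let

$$\mathcal V(y)=\{v\in\mathbb R^{2l}:v\cdot p=0\text{ for all }p\in\mathcal U\text{ with }F(p)=y\}.$$

The level set of $F$ is a manifold of dimension $2l-1-r$ in the simplex. Its linear span has dimension at least $2l-r$, so $\dim\mathcal V(y)\leqslant r$. Also $\dim F(\mathcal U)\leqslant r$. The union $\mathcal V$ of the spaces $\mathcal V(y)$ is therefore a semialgebraic set of dimension at most $2r\leqslant2k$ (Bochnak et al., 1998, §§2.2, 2.8 and 9.3).

Since $\theta$ is constant on each level set, the moment condition shows that the vector $g\{\cdot,\theta(p)\}$ belongs to $\mathcal V\{F(p)\}$. As $p$ varies over $\mathcal U$, the root $\theta(p)$ covers a nondegenerate interval. Project $\mathcal V$ onto the $l$ coordinates with $R=0$. The image is semialgebraic with dimension less than $l$, so it lies in the zero set of a nonzero polynomial.

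The functions ${\rm expit}(tw_1),\dots,{\rm expit}(tw_l)$ thus satisfy a nontrivial polynomial identity on an interval. Clearing denominators gives such an identity for $e^{tw_1},\dots,e^{tw_l}$. By rational independence, distinct monomials in these functions are exponentials with distinct rates, and so are linearly independent. This is a contradiction. ∎
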